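# Sharp Horizon Dependence of Hierarchical Surrogates for Multi-Task Parameter Learning in Closed-Loop Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning a controller by rolling out a learned dynamics model is expected to need fewer experiments than fitting the closed-loop cost directly. The available guarantee for this hierarchical approach only matches black-box Bayesian optimization, and it contains a factor exponential in the episode length $K$. We determine the true dependence on $K$ for deterministic analytic plants whose states are measured with Gaussian noise. This class includes Gaussian process models with squared exponential kernel. The worst-case number of episodes is $\exp(\Theta(K/\log K))$, and it is $\exp(\Theta(\sqrt K))$ for finite-dimensional model classes. The upper bounds require no stability and hold for arbitrary controller families and task sequences. Since the growth is subexponential, the regret over $T$ episodes is $\tilde{\mathcal O}(\sqrt T)$ for every discount factor $\lambda<1$, uniformly in $K$. In contrast, every method that observes only costs needs $\Omega(2^K)$ episodes and has worst-case discounted regret $\Omega(T^{1-\log_2(1/\lambda)})$.

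## I. Introduction

Model predictive control (MPC) and most other control schemes have parameters that are tuned in closed-loop experiments, often again for every new task. Black-box Bayesian optimization (BO) does this by fitting the map from parameters to cost. Hirt, Theiner, Pfefferkorn, and Findeisen [1] proposed a hierarchical surrogate, which learns the dynamics, rolls them out, and evaluates the known cost along the rollout. It outperforms black-box BO in their simulations, and they suggest that the $K$ samples supplied by each episode are the reason. Their regret bound cannot confirm this. It has the black-box rate in the number of episodes, multiplied by $1+L+\dots+L^{K-1}$, where $L$ is a Lipschitz constant of the learned model.

We ask whether this exponential factor is necessary, and whether trajectories are provably worth more than costs. As in the analysis of [1], our rollouts are deterministic and the data are noisy. Unlike [1], we do not assume exact regression inputs: every state is seen only through a noisy sensor. Table I gives the answers. The exponent can always be reduced by a factor of order $\log K$, and in general by no more. This reduction has a large effect, because a subexponential factor is summable against every discount factor.

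**Table I.** Worst-case performance in fixed dimension (see Corollary 2).

| Observations and model class | Episodes for small average regret | Regret for fixed $\lambda<1$, uniformly in $K$ |
|---|---|---|
| Exact stage costs only | $\Omega(2^K)$ | $\Omega(T^{1-\log_2(1/\lambda)})$ |
| Noisy states; analytic or squared exponential | $\exp(\Theta(K/\log K))$ | $\tilde{\mathcal O}(\sqrt T)$ |
| Noisy states; analytic and finite-dimensional | $\exp(\Theta(\sqrt K))$ | $\tilde{\mathcal O}(\sqrt T)$ |

Products of Lipschitz constants also appear in regret bounds for model-based reinforcement learning [2] and nested gray-box BO [3]. For discounted costs, the same reasoning requires $\lambda L<1$ [4]. While bounds polynomial in $K$ are known [5], [6], they rely on Gaussian process noise together with exactly observed states. In system identification, it is known that the multi-step simulation error can be exponentially sensitive to the model [7]. We know of no earlier subexponential bound for noisy measurements of general analytic plants.

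Our algorithm is optimistic least squares, and we use the counting argument of Russo and Van Roy [8]; see also [9]. The new step is an approximation of the rollout error in a space of subexponential dimension. Our lower bounds use three existing ideas: thresholded linear rewards are hard to optimize [10], rescaled return maps near a homoclinic tangency are almost quadratic [11], and expanding dynamics make discounted costs rough [12].

We contribute: 1) a regret bound that is subexponential in $K$ and independent of the number of tasks, with no regularity assumption on the controller, 2) a guarantee for transfer to unseen tasks, 3) lower bounds that match up to the constant in the exponent, and 4) a separation from all black-box methods in the regret exponent.

Section II describes the setting. Section III introduces the surrogate and proves the upper bounds. Section IV proves the lower bounds.

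## II. Fundamentals

We first state the learning problem, then the admissible controllers, and finally the model class. Throughout, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_2$ the Euclidean norm.

### A. Problem Formulation

The plant and the sensor are
$$x_{k+1}=f^\star(x_k,u_k),\qquad y_{k+1}=x_{k+1}+v_{k+1},\tag{1}$$
with states $x_k\in\mathbb R^n$, inputs $u_k\in\mathcal U\subseteq[-1,1]^{n_u}$, and independent noise $v_k\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. Each episode starts at a known $x_0$ and has $K$ steps. The unknown map $f^\star$ belongs to a known class $\mathcal F$. Put $d=n+n_u$ and $\mathcal Z=[-1,1]^d$, and let $x_k(\mathbf u,f)$ be the rollout of a model $f$ under an input sequence $\mathbf u$.

**Assumption 1 (Bounded Rollouts).** For all $f\in\mathcal F$, $\mathbf u\in\mathcal U^K$, and $0\le k\le K$, we have $x_k(\mathbf u,f)\in[-1,1]^n$.

This restricts only the true plant, since models that violate it can be removed from $\mathcal F$. It allows unstable equilibria and chaos.

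Before episode $t$, the learner is given a task, that is, a stage cost $\ell_t$, which may depend on the past.

**Assumption 2 (Stage Costs).** Each $\ell_t:\mathcal Z\to[0,1]$ is measurable and $L_\ell$-Lipschitz in $x$.

### B. Parameterized Controllers

A controller is a known measurable rule
$$u_k=\pi_k(y_1,\dots,y_k;\theta)\in\mathcal U,\qquad\theta\in\Theta.$$
The set $\Theta$ is arbitrary, and $\pi_k$ may be discontinuous. This covers constrained nonlinear MPC with any state estimator. The closed-loop model of [1] is the special case $u_k\equiv\theta$, in which $f^\star(x,\theta)$ is the closed-loop map and the physical input is appended to the state.

For $\lambda\in(0,1]$, let
$$J_t(\theta;f)=\mathbb E\sum_{k=1}^K\lambda^{k-1}\ell_t(x_k,u_{k-1})$$
be the cost of controller $\theta$ on plant $f$. The learner selects $\theta_t$ and records the inputs $\mathbf u_t$ and the measurements $y^t_1,\dots,y^t_K$. Its regret is
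$$R_T=\sum_{t=1}^T\Big(J_t(\theta_t;f^\star)-\inf_{\theta\in\Theta}J_t(\theta;f^\star)\Big).$$

### C. Analytic and Gaussian Process Models

**Assumption 3 (Analytic Models).** Each component of each $f\in\mathcal F$ is real on $\mathcal Z$. It is holomorphic and bounded by $B$ on the set of points of $\mathbb C^d$ at distance less than $\rho$ from $\mathcal Z$.

The reproducing kernel Hilbert space (RKHS) $\mathcal H$ of the squared exponential kernel $\exp(-\|z-z'\|_2^2/2)$ has the orthonormal basis [13]
$$z^\alpha e^{-\|z\|_2^2/2}/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d.\tag{2}$$
By Cauchy–Schwarz, each $g\in\mathcal H$ extends to an entire function with $|g(z)|\le\|g\|_{\mathcal H}\exp(\|\operatorname{Im}z\|_2^2)$. Assumption 3 therefore covers RKHS balls, centered at zero or at an analytic prior mean.

We call $\mathcal F$ *finite-dimensional* if it lies in an affine space of dimension $n_f<\infty$. Define
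$$H(k)=\begin{cases}k/\log(k+1)&\text{in the general case,}\\ \sqrt k&\text{in the finite-dimensional case.}\end{cases}$$
The letter $C$ denotes constants that may change from line to line. They depend only on $n,n_u,\rho,B,\sigma,L_\ell$, and on $n_f$ in the second case. Since $H\ge1$, polynomial factors in $k$ can be absorbed into $e^{CH(k)}$.

Let $\phi_\alpha$ be the tensor-product Chebyshev polynomials on $\mathcal Z$. The classical estimates on Bernstein ellipses, applied in each variable, give the following.

**Lemma 1** ([14, Ch. 8])**.** There are $\kappa,r\in(0,1]$, depending only on $\rho$, such that every $f\in\mathcal F$ satisfies
$$f_i=\sum_{\alpha}c_{i,\alpha}(f)\,\phi_\alpha,\qquad|c_{i,\alpha}(f)|\le2^dBe^{-3\kappa|\alpha|},$$
and $|\phi_\alpha(z)|\le e^{\kappa|\alpha|}$ for all $z\in\mathbb C^d$ within distance $2r$ of $\mathcal Z$.

In particular, the models are $C$-Lipschitz on $\mathcal Z$, and truncation to $|\alpha|\le m$ has uniform error at most $Ce^{-\kappa m}$. Rounding the retained coefficients shows that, for $\varepsilon\le1/2$, the class $\mathcal F$ contains a uniform $\varepsilon$-net of size at most $\exp(C\log^{d+1}(1/\varepsilon))$.

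## III. Hierarchical Surrogate Model

We define a surrogate that is fitted to whole trajectories and then bound its regret. Assumptions 1–3 hold throughout, and $T\ge2$ is given.

### A. Surrogate via Rollout Fitting

Since the states are not known exactly, we fit rollouts instead of single transitions. Let
$$\mathcal L_{t,k}(f)=\sum_{t'<t}\sum_{j=1}^k\|y^{t'}_j-x_j(\mathbf u_{t'},f)\|_2^2,$$
$$\mathcal F_t=\Big\{f\in\mathcal F:\ \mathcal L_{t,k}(f)\le\inf_{\mathcal F}\mathcal L_{t,k}+\beta_k\ \text{ for all }k\le K\Big\},$$
where $\beta_k=C_\beta(k+\log T)^{d+1}$ for a sufficiently large constant $C_\beta$. If $\mathcal F_t$ is empty, we replace it by $\mathcal F$. The algorithm selects $(\theta_t,f_t)\in\Theta\times\mathcal F_t$ with
$$J_t(\theta_t;f_t)\le\inf_{\theta\in\Theta,\,f\in\mathcal F_t}J_t(\theta;f)+1/T.\tag{3}$$
As usual, we assume that such selections are made measurably. We count experiments and make no claim about the computational cost of (3).

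Define the rollout error and its running maximum by
$$\Delta_k(\mathbf u,f)=x_k(\mathbf u,f)-x_k(\mathbf u,f^\star),\qquad D_k(\mathbf u,f)=\max_{0\le j\le k}\|\Delta_j(\mathbf u,f)\|\le2.$$

**Lemma 2 (Calibration).** With probability at least $1-1/T$, for all $t\le T$ we have $f^\star\in\mathcal F_t$ and
$$\sum_{t'<t}D_k(\mathbf u_{t'},f)^2\le4\beta_k\quad\text{for all }f\in\mathcal F_t,\ k\le K.\tag{4}$$

*Proof.* Fix $k$ and put $p=1/(4Tk^2)$. Write $\mathcal L_{t,k}(f)-\mathcal L_{t,k}(f^\star)=Q-2Z$, where $Q=\sum\|\Delta_j\|_2^2$ and $Z=\sum v_j^\top\Delta_j$, both summed over $t'<t$ and $j\le k$. For fixed $f$, the error $\Delta_j$ is determined before $v_j$ is drawn. Hence $\exp(Z/(2\sigma^2)-Q/(8\sigma^2))$ is a martingale in $t$ with mean one.

Choose a net $\mathcal F'\subseteq\mathcal F$ that approximates the first $k$ states of every rollout to Euclidean accuracy $p/(Tk)$. By the Lipschitz bound, radius $C^{-k}p/(Tk)$ suffices, so $\log|\mathcal F'|\le C(k+\log T)^{d+1}$. By Ville's inequality, with probability at least $1-p$,
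$$2Z-Q/2\le4\sigma^2\log(|\mathcal F'|/p)$$
for all $t$ and all $f\in\mathcal F'$. By Markov's inequality, $\sum_{t\le T,\,j\le k}\|v^t_j\|_2\le Tk\sigma\sqrt n/p$ with probability at least $1-p$. On this event, replacing $f$ by its net point changes $Z$ and $Q$ by at most $C$.

Thus $\mathcal L_{t,k}(f)-\mathcal L_{t,k}(f^\star)\ge Q/2-\beta_k$ for all $t\le T$ and $f\in\mathcal F$, which gives both claims. The failure probabilities sum to $\sum_k1/(2Tk^2)<1/T$. ∎

### B. Regret Bounds

We must show that models which fit past trajectories can rarely mispredict the next one. To do so, we approximate $f\mapsto\Delta_k(\mathbf u,f)$ by a polynomial in the coefficients of $f$. In general, the required degree is multiplied by a constant at each step. We will show that, among models whose rollout error has stayed below $\delta$, it is multiplied only by $1+\mathcal O(1/\log(1/\delta))$.

Give the coefficient $c_{i,\alpha}$ the weight $|\alpha|+1$. For real $m\ge0$, let $V_m$ be the space of functions on $\mathcal F$ spanned by monomials in these coefficients of total weight at most $m$. Then $V_mV_{m'}\subseteq V_{m+m'}$.

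**Lemma 3 (Dimension Bound).** For $m\ge1$, we have $\dim V_m\le\exp(Cm^{d/(d+1)})$. In the finite-dimensional case, $\dim V_m\le(m+1)^{n_f}$.

*Proof.* For every $a>0$, the generating function of the monomials gives
$$\dim V_m\le e^{am}\prod_{i,\alpha}\big(1-e^{-a(|\alpha|+1)}\big)^{-1}.$$
The logarithm of the product is
$$n\sum_{l\ge1}\frac{e^{-al}}{l(1-e^{-al})^d}\le C\sum_{l\ge1}\frac1{l(al)^d}\le Ca^{-d}.$$
Take $a=m^{-1/(d+1)}$. In the finite-dimensional case, the elements of $V_m$ are polynomials of degree at most $m$ in $n_f$ coordinates. ∎

For a nonempty set $S\subseteq\mathcal F$, a function $h:S\to\mathbb R$, and $0<\tau\le\kappa$, define
$$\|h\|_\tau=\inf\sum_i e^{\tau m_i}\max\Big\{\sup_S|p_i|,\ e^{-\kappa m_i}\sup_{\mathcal F}|p_i|\Big\}.\tag{5}$$
The infimum is over countable families of pairs $(p_i,m_i)$ with $p_i\in V_{m_i}$ and $h=\sum_ip_i$ on $S$. This quantity dominates $\sup_S|h|$, is nondecreasing in $\tau$, and satisfies $\|1\|_\tau=1$. Merging and multiplying representations shows that it is countably subadditive and submultiplicative.

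The next lemma is an analogue of Hadamard's three-circles theorem.

**Lemma 4 (Approximation and Interpolation).** Let $\|h\|_\tau<A$ with $A\ge1$.

(a) For every $m\ge0$, some $p\in V_m$ satisfies $\sup_S|h-p|\le Ae^{-\tau m}$ and $\sup_{\mathcal F}|p|\le Ae^{(\kappa-\tau)m}$.

(b) If $\sup_S|h|\le\delta$ with $0<\delta\le1$, then $\|h\|_{(1-\omega)\tau}\le3A\delta^\omega$ for all $\omega\in(0,1)$.

*Proof.* Take a representation for which the sum in (5) is below $A$, and put $p=\sum_{m_i\le m}p_i$. This series converges uniformly on $\mathcal F$, so $p\in V_m$. Both bounds in (a) follow from (5).

For (b), choose $m$ with $Ae^{-\tau m}=\delta$. Then $\sup_S|p|\le2\delta$ and $e^{-\kappa m}\sup_{\mathcal F}|p|\le\delta$. Represent $h$ by $(p,m)$ together with the pairs having $m_i>m$. At the parameter $(1-\omega)\tau$, the first pair contributes at most $2\delta e^{(1-\omega)\tau m}=2Ae^{-\omega\tau m}$. The others contribute at most $Ae^{-\omega\tau m}$. Finally, $e^{-\tau m}\le\delta$. ∎

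We now apply this interpolation after every step of the rollout.

**Lemma 5 (Multi-step Error Representation).** For each $1\le k\le K$, there are numbers $\delta\in(0,1]$ and $G\ge1$ and a linear space $W$ of bounded functions on $\mathcal F$, with
$$1/\delta\le e^{CH(k)},\qquad\log G\le e^{CH(k)},\qquad\dim W\le e^{CH(k)}(\log T)^d,$$
such that the following holds. For every $\mathbf u$, every $1\le j\le k$, and every coordinate $i$, some $\psi\in W$ with $\sup_{\mathcal F}|\psi|\le G$ satisfies
$$|\Delta_{j,i}(\mathbf u,f)-\psi(f)|\le\frac{D_j(\mathbf u,f)}4+\frac1{4T}\quad\text{whenever }D_{j-1}(\mathbf u,f)\le\delta.\tag{6}$$

*Proof.* Fix $\mathbf u$ and $j$. We use (5) with $S=\{f:D_{j-1}(\mathbf u,f)\le\delta\}$, where $\delta$ is chosen below. This set contains $f^\star$. Put $z_l=(x_l(\mathbf u,f^\star),u_l)$.

*1) One step.* Expand in the state variable:
$$f_i\big(z_l+(\Delta,0)\big)=\sum_{\nu\in\mathbb N_0^n}a_{i,\nu}(f)\,\Delta^\nu,\qquad\|\Delta\|\le r.$$
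By Cauchy's estimate, the $\nu$-th Taylor coefficient of $\phi_\alpha$ at $z_l$ has modulus at most $e^{\kappa|\alpha|}(2r)^{-|\nu|}$. Lemma 1 therefore gives
$$\|a_{i,\nu}\|_\kappa\le(2r)^{-|\nu|}\sum_\alpha e^{\kappa(|\alpha|+1)}\,2^dB\,e^{-2\kappa|\alpha|}=:A_0(2r)^{-|\nu|}.$$
Suppose that all entries of $\Delta_l$ have $\|\cdot\|_\tau\le r$. Then, on $S$,
$$\Delta_{l+1}=g_l+M_l\Delta_l,\qquad g_l=f(z_l)-f^\star(z_l),\tag{7}$$
where, with $\mathbf 1_{i'}$ the $i'$-th unit vector,
$$(M_l)_{ii'}=\sum_{\nu:\ \nu_{i'}\ge1}\frac{\nu_{i'}}{|\nu|}\,a_{i,\nu}\,\Delta_l^{\nu-\mathbf 1_{i'}}.$$
Since $\sum_\nu2^{-|\nu|}=2^n$, the entries of $M_l$ have norm at most $2^nA_0/r$. The entries $\Delta_{l+1,i}=\sum_\nu a_{i,\nu}\Delta_l^\nu-f_i^\star(z_l)$ have norm at most $2^nA_0+1$. Both bounds are below $A:=2+2^nA_0/r$.

*2) Iteration.* For $\omega\in(0,1/2]$, put $\delta=(r/(3A))^{1/\omega}$. We claim that, for $l\le j-1$, the entries of $\Delta_l$ have norm at most $r$ at the parameter $\tau_l=\kappa(1-\omega)^l$. This holds for $\Delta_0=0$. If it holds for $l<j-1$, then the entries of $\Delta_{l+1}$ have norm below $A$ at $\tau_l$ and are bounded by $\delta$ on $S$. Lemma 4(b) bounds their norm at $\tau_{l+1}$ by $3A\delta^\omega=r$.

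Consequently, all entries of $M_0,\dots,M_{j-1}$ have norm below $A$ at $\tau:=\kappa e^{-2\omega k}$.

*3) Approximation.* Unrolling (7) gives
$$\Delta_{j,i}=\sum_{l<j}\sum_{i'}\Phi_{l,i'}\,g_{l,i'},\qquad\Phi_{l,i'}=(M_{j-1}\cdots M_{l+1})_{ii'},$$
with $\|\Phi_{l,i'}\|_\tau<(nA)^k$. Equation (7) also shows that $\|g_l\|\le2nAD_j$ on $S$.

Choose $m=Ck/\tau\ge k$ such that $(nA)^ke^{-\tau m}\le1/(8n^2Ak)$. Replace each $\Phi_{l,i'}$ by its approximant in $V_m$ from Lemma 4(a). On $S$, this changes the sum by at most $D_j/4$. The approximants are bounded by $2(nA)^k$ on $S$ and by $(nA)^ke^{\kappa m}$ on $\mathcal F$.

Next, truncate the Chebyshev series of $f-f^\star$ in each $g_l$ at degree $m'=C(k+\log T)$. For large enough $C$, this changes the sum on $S$ by at most $1/(4T)$. The resulting function $\psi$ satisfies (6).

Let $W$ be spanned by $V_m$ and its products with the $c_{i',\alpha}$, $|\alpha|\le m'$. This space contains $\psi$ and does not depend on $\mathbf u,j,i$. We have $\dim W\le C(k+\log T)^d\dim V_m$, and we can take $\log G=Cm$.

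*4) Choice of $\omega$.* In the general case, take $\omega=\log(k+1)/(4dk)$. Then $m\le Ck^{1+1/(2d)}$, and Lemma 3 gives
$$\log\dim V_m\le Ck^{(2d+1)/(2d+2)}\le CH(k).$$
In the finite-dimensional case, take $\omega=1/(2\sqrt k)$. Then $m\le Cke^{\sqrt k}$ and $\log\dim V_m\le CH(k)$. In both cases, $\log(1/\delta)\le CH(k)$ and $m\le e^{CH(k)}$. ∎

This representation lets us count mispredictions by the method of [8].

**Lemma 6 (Cumulative Rollout Error).** Let $(\mathbf u_t,f_t)_{t\le T}$ be any sequence with $\sum_{t'<t}D_k(\mathbf u_{t'},f_t)^2\le4\beta_k$ for all $t$. Then
$$\sum_{t=1}^TD_k(\mathbf u_t,f_t)^2\le e^{CH(k)}(\log T)^{2d+3}.$$

*Proof.* Take $\delta,G,W$ from Lemma 5 and put $N=\dim W$. If $\delta<T^{-1/2}$, the sum is at most $4T\le4/\delta^2$. Otherwise, fix $\varepsilon\in[T^{-1/2},\delta]$.

Go through the indices $t$ with $D_k(\mathbf u_t,f_t)>\varepsilon$ in order, and distribute them among $\lfloor4\beta_k/\varepsilon^2\rfloor+1$ bins. Put $t$ in a bin whose current members $t'$ satisfy $\sum_{t'}D_k(\mathbf u_{t'},f_t)^2\le\varepsilon^2$. Such a bin exists by the hypothesis. Label $t$ by the first $j$ with $\|\Delta_j(\mathbf u_t,f_t)\|>\varepsilon$ and a coordinate $i$ that attains this norm.

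Let $I$ be a set of indices with the same bin and label. For $t\in I$, let $\psi_t$ be the function from Lemma 5 for $(\mathbf u_t,j,i)$. For $t'\le t$ in $I$, we have $D_{j-1}(\mathbf u_{t'},f_t)\le\varepsilon\le\delta$. Moreover, $|\Delta_{j,i}(\mathbf u_t,f_t)|=D_j(\mathbf u_t,f_t)>\varepsilon$. Hence (6) gives
$$|\psi_t(f_t)|\ge\frac\varepsilon2,\qquad\Big(\sum_{t'\in I,\ t'<t}\psi_{t'}(f_t)^2\Big)^{1/2}\le\frac{5\varepsilon}4+\frac1{4\sqrt T}\le\frac{3\varepsilon}2.$$

By Auerbach's lemma, $W$ with the supremum norm has a basis of unit vectors whose coordinate functionals have norm one. Thus $\psi_t(f)=a_t^\top w(f)$ with $\|a_t\|\le G$ and $\|w(f)\|\le1$. Put
$$\Sigma_t=\frac{\varepsilon^2}N\,\mathrm{Id}+\sum_{t'\in I,\ t'<t}a_{t'}a_{t'}^\top.$$
Then $w(f_t)^\top\Sigma_tw(f_t)\le13\varepsilon^2/4$, so Cauchy–Schwarz gives $a_t^\top\Sigma_t^{-1}a_t\ge1/13$. Each member of $I$ therefore multiplies the determinant by at least $14/13$. Bounding the final determinant through the trace gives $(14/13)^{|I|}\le(1+NG^2T^2)^N$. It follows that $|I|\le e^{CH(k)}(\log T)^{d+1}$.

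Summing over the bins and the $kn$ labels yields
$$\#\{t:D_k(\mathbf u_t,f_t)>\varepsilon\}\le e^{CH(k)}(\log T)^{2d+2}/\varepsilon^2.$$
After absorbing a factor $4/\delta^2$, this also holds for $\delta<\varepsilon\le2$. Multiply by $2\varepsilon$ and integrate over $[T^{-1/2},2]$. The remaining range $[0,T^{-1/2}]$ contributes at most one. ∎

We can now state the main upper bound.

**Theorem 1 (Subexponential Regret Bound).** For every controller family, every task sequence, and every $\lambda\in(0,1]$, the selection rule (3) satisfies
$$\mathbb ER_T\le\sqrt T\,(\log T)^{d+3/2}\sum_{k=1}^K\lambda^{k-1}e^{CH(k)}.\tag{8}$$
For $\lambda<1$, the sum is bounded independently of $K$.

*Proof.* Fix a task $\ell$, a controller $\theta$, and a model $f$. Let $\mathbb E_\star$ and $\mathbb E_f$ denote expectations for one episode on $f^\star$ and on $f$. The inputs are the same functions of the measurements in both experiments. By the chain rule, the Kullback–Leibler divergence between the two laws of $(y_1,\dots,y_k)$ is
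$$\frac1{2\sigma^2}\,\mathbb E_\star\sum_{j\le k}\|\Delta_j\|_2^2\le\frac{nk}{2\sigma^2}\,\mathbb E_\star D_k^2.$$
We compare the two expected costs at stage $k$ through the intermediate quantity $\mathbb E_\star\,\ell(x_k(\mathbf u,f),u_{k-1})$. Assumption 2 and Pinsker's inequality bound their difference by
$$L_\ell\,\mathbb E_\star D_k+\frac{\sqrt{nk}}{2\sigma}\sqrt{\mathbb E_\star D_k^2}\le C\sqrt{k\,\mathbb E_\star D_k^2}.$$
Apply this in each episode, conditionally on the past. Cauchy–Schwarz gives
$$\mathbb E\sum_{t=1}^T|J_t(\theta_t;f^\star)-J_t(\theta_t;f_t)|\le C\sum_{k=1}^K\lambda^{k-1}\Big(kT\,\mathbb E\sum_{t=1}^TD_k(\mathbf u_t,f_t)^2\Big)^{1/2}.\tag{9}$$
On the event of Lemma 2, the inner sum is bounded by Lemma 6. The complementary event adds at most $4$ to its expectation. Thus (9) is bounded by an expression of the form (8).

On the event of Lemma 2, rule (3) also gives $J_t(\theta_t;f_t)\le\inf_\theta J_t(\theta;f^\star)+1/T$. Hence $\mathbb ER_T$ exceeds the left side of (9) by at most $1+\sum_k\lambda^{k-1}$, which proves (8). The last claim follows from $H(k)=o(k)$. ∎

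The same estimate gives a single model whose plain rollouts are accurate for all future tasks.

**Corollary 1 (Transfer to Unseen Tasks).** There is an algorithm that is given no task, runs $T$ episodes, and returns $\hat f\in\mathcal F$ with
$$\mathbb E\sup_{\ell,\theta}|J_\ell(\theta;\hat f)-J_\ell(\theta;f^\star)|\le\frac{(\log T)^{d+3/2}}{\sqrt T}\sum_{k=1}^K\lambda^{k-1}e^{CH(k)}.$$
Here $J_\ell$ is the cost for task $\ell$, and $\ell$ ranges over all tasks satisfying Assumption 2.

*Proof.* Define the width of $\mathcal F_t$ as the supremum of $|J_\ell(\theta;f)-J_\ell(\theta;f')|$ over $\ell$, $\theta$, and $f,f'\in\mathcal F_t$. Choose $(\ell_t,\theta_t,f_t,f'_t)$ within $1/T$ of this supremum, and run $\theta_t$. The bound on (9) did not use (3), so it applies to both $f_t$ and $f'_t$. The expected sum of the widths is therefore of the form (8). Return any member of a set $\mathcal F_t$ of least width. This set contains $f^\star$ with probability at least $1-1/T$, and otherwise the error is at most $\sum_k\lambda^{k-1}$. ∎

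## IV. Lower Bounds

We show that both forms of $H$ are optimal and that black-box methods cannot attain (8). Every instance below has a single task and uses the closed-loop model $u_k\equiv\theta\in\mathcal U=[-1,1]$. It satisfies Assumptions 1–3 with $\rho=1/2$, $L_\ell=2$, and an absolute constant $B=B_0$. The plants have the form $f^0+g_s$, where $f^0$ is a known prior mean and the unknown term $g_s$ acts on one coordinate. The instances may depend on $K$ and $T$, and algorithms may be randomized.

### A. A Threshold Below the Noise Level

We build a system that iterates a quadratic map at an amplitude too small to be measured. Let $b$ be a large integer. Two real states form a rotor $\zeta_{k+1}=e^{2\pi\mathrm i/b}\zeta_k$ with $\zeta_0=1$. Put
$$a_k=16(1-\operatorname{Re}\zeta_k)=8|1-\zeta_k|^2,\qquad P_j=\prod_{l=1}^{j-1}a_l,\qquad\Lambda=P_b=8^{b-1}b^2.$$
The last equality uses $\prod_{l=1}^{b-1}|1-\zeta_l|=b$. The gain $a_k$ vanishes at multiples of $b$ and otherwise lies in $[b^{-2},32]$. Hence
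$$\Lambda\le32^b,\qquad P_j\Lambda^{-2}\le2^{-b}\quad(1\le j\le b).\tag{10}$$
With $\operatorname{sat}(h)=\frac12\sin2h$, $h_0=0$, and $j=k\bmod b$, consider
$$h_{k+1}=\operatorname{sat}(a_kh_k+h_k^2)+P_{j+1}\Lambda^{-2}w_k.\tag{11}$$
The forcing term will be supplied by $g_s$. Write $Y_p=\Lambda h_{pb}$ and $\eta=2^{-b/2}$.

**Lemma 7 (Hidden Quadratic Map).** The following hold for all sufficiently large $b$.

(a) If $|Y_p|\le4$ and $\sum_{j=0}^{b-1}|w_{pb+j}|\le30$, then $|h_k|\le50\cdot2^{-b}$ for $pb<k\le(p+1)b$, and
$$\Big|Y_{p+1}-Y_p^2-\sum_{j=0}^{b-1}w_{pb+j}\Big|\le\eta.$$

(b) If $Y_p\ge4$ and $w_k\ge0$ for all $k\ge pb$, then $h_k>1/132$ for some $k\le(p+\lceil3\log b\rceil)b$.

*Proof.* We use $|\operatorname{sat}(h)-h|\le|h|^3$.

(a) Put $X_j=\Lambda^2h_{pb+j}/P_j$ for $1\le j\le b$, so that $X_b=Y_{p+1}$. Since $a_{pb}=0$,
$$|X_1-Y_p^2-w_{pb}|\le4^6\Lambda^{-4}.$$
Suppose that $|X_j|\le50$ and $j<b$. Then $h=h_{pb+j}$ satisfies $|h|\le50\cdot2^{-b}$ by (10). Hence $|\operatorname{sat}(a_jh+h^2)-a_jh|\le2h^2$, and
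$$|X_{j+1}-X_j-w_{pb+j}|\le2|h||X_j|/a_j\le5000\,b^22^{-b}.$$
These errors sum to at most $\eta$. By induction, $|X_j|\le16+30+\eta\le50$ for all $j$, and both claims follow.

(b) Suppose that $h_k\le1/132$ throughout the stated range. Then, inductively from $k=pb$, we have $h_k\ge0$ and $\tilde h_k:=a_kh_k+h_k^2\in[0,1/4]$. The function $\operatorname{sat}$ is increasing on this interval. Put $Y=Y_p$ and
$$\mu=\min\{1/4,\,2^{-b}Y^2\}^2,\qquad\gamma_j=(1-\mu)^jP_{j+1}Y^2\Lambda^{-2}\quad(0\le j<b).$$
We have $\tilde h_{pb}=\gamma_0$. If $\tilde h_{pb+j}\ge\gamma_j$, then $\gamma_j\le1/4$, and with (10) this gives $\gamma_j^2\le\mu$. Therefore
$$h_{pb+j+1}\ge\operatorname{sat}(\gamma_j)\ge(1-\mu)\gamma_j,$$
which implies $\tilde h_{pb+j+1}\ge\gamma_{j+1}$ when $j+1<b$. At the end of the period, $Y_{p+1}\ge(1-\mu)^bY^2$.

If $Y\le2^{b/3}$, then $\mu\le2^{-2b/3}$ and $(1-\mu)^b\ge1/2\ge Y^{-1/2}$. Otherwise, $(1-\mu)^b\ge(15/16)^b\ge2^{-b/6}\ge Y^{-1/2}$. In both cases, $Y_{p+1}\ge Y_p^{3/2}$. Repeating this for $\lceil3\log b\rceil$ periods gives a value of at least $4^{b^{1.2}}>\Lambda$. This contradicts $h_k\le1/132$. ∎

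### B. Learning from Trajectories

**Theorem 2 (Matching Lower Bounds).** There is an absolute constant $c>0$ such that, for each $\sigma>0$ and all sufficiently large $K$, there are

(i) an instance with $n=7$ and $\sup_s\|g_s\|_{\mathcal H}\to0$ as $K\to\infty$, for which we take $H(K)=K/\log(K+1)$, and

(ii) an instance with $n=4$ and $n_f=2$, for which we take $H(K)=\sqrt K$,

with the following property. If $1\le T\le e^{cH(K)}$ and $\lambda^K\ge e^{-cH(K)}$, then every algorithm has
$$\mathbb ER_T\ge\lambda^KT/400$$
on some plant of the instance.

*Proof.* Both instances contain the rotor, the state $h$ from (11), and a flag $q$ with $q_0=1$ and $q_{k+1}=0$. The stage cost is $1-|h|$, and only $h$ depends on the unknown index $s$. We construct a distribution of $s$ and sets $\Theta_s\subseteq[-1,1]$ with three properties.

- **(P1)** If $\theta\notin\Theta_s$, then $|h_k|\le50\cdot2^{-b}$ for all $k\le K$.
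- **(P2)** For each $s$, some $\theta$ gives $h_k>1/132$ at some $k\le K$.
- **(P3)** For each $\theta$, $\Pr_s(\theta\in\Theta_s)\le2Ke^{-b/115200}$.

*1) Instance (i).* Let $\nu=\lfloor\sqrt{K/(4\log K)}\rfloor$ and $b=\nu^2$. Add a second rotor $\zeta'_k=e^{2\pi\mathrm ik/\nu}$ and a state $\xi$ with
$$\xi_0=0,\qquad\xi_{k+1}=q_ku_k+(1-q_k)(8\xi_k^4-8\xi_k^2+1).$$
For $\theta=\cos\pi\vartheta$, we get $\xi_k=\cos(4^{k-1}\pi\vartheta)$ for $k\ge1$. Taking $\vartheta=\sum_{k\ge1}d_k4^{1-k}$ with $d_k\in\{0,1\}$ gives $(-1)^{d_k}\xi_k\ge\cos(\pi/3)=1/2$. Thus a suitable $\theta$ produces any sign sequence with margin $1/2$.

Let $s_1,\dots,s_{b-1}$ be independent uniform signs, and put $s_0=0$. The functions $k\mapsto\zeta_k^l\zeta_k'^{\,l'}$, $0\le l,l'<\nu$, are exactly the characters modulo $b$. Fourier inversion gives a linear combination $\Pi_s$ of these monomials with
$$\Pi_s(\zeta_k,\zeta'_k)=\frac{30}b\,s_jP_{j+1}\Lambda^{-2},\qquad j=k\bmod b.$$
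By (10), its $b$ coefficients have modulus at most $30\cdot2^{-b}/b$. With $z=(x,u)$, define
$$g_s(z)=\operatorname{Re}\Pi_s(\zeta,\zeta')\;\xi\;e^{1-\|z\|_2^2/2}.$$
In real variables, the polynomial factor has degree at most $2\nu$, and its coefficients have absolute sum at most $30\cdot2^{-b}4^\nu$. By (2),
$$\|g_s\|_{\mathcal H}\le30e\cdot2^{-\nu^2}4^\nu\sqrt{(2\nu)!}\longrightarrow0.$$
In particular, $|g_s|\le1/2$ on $\mathcal Z$, so Assumption 1 holds. The map $f^0$ is entire, with bounds independent of $b$. Adding $g_s$ to the update of $h$ gives (11) with
$$w_k=\frac{30}b\,s_j\,\chi_k(\theta)\,e^{-h_k^2/2},\qquad\chi_k(\theta)=\xi_k\,e^{-(\xi_k^2+\theta^2)/2}\in[-1,1].$$
The numbers $\chi_k(\theta)$ do not depend on $s$.

Let $\Theta_s$ consist of those $\theta$ for which $|\sum_js_j\chi_{pb+j}(\theta)|>b/240$ for some $0\le p<K$. Hoeffding's inequality gives (P3). If $\theta\notin\Theta_s$ and $|Y_p|\le1/2$, then Lemma 7(a) gives
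$$|Y_{p+1}|\le\tfrac14+\tfrac18+30\,(50\cdot2^{-b})^2+\eta\le\tfrac12.$$
Since $Y_0=0$, induction proves (P1).

For (P2), choose $\theta$ with $s_j\xi_k\ge1/2$ whenever $j=k\bmod b\ne0$. Then all $w_k$ are nonnegative, and $s_j\chi_j\ge1/(2e)$ for $1\le j<b$. Since $15/e>5$, Lemma 7(a) gives $Y_1\ge4$. Lemma 7(b) yields (P2), because $(1+\lceil3\log b\rceil)b\le K$.

*2) Instance (ii).* Let $b=\lfloor\sqrt{K/2}\rfloor$, let $s$ be uniform on $[-1,1]$, and put
$$g_s(z)=\Lambda^{-2}q\,\big(1+3\eta-(u-s)^2/4\big).$$
This is affine in $(s,s^2)$, so $n_f=2$. It gives (11) with $w_0=1+3\eta-(\theta-s)^2/4\in[0,2]$ and $w_k=0$ for $k\ge1$. The sets $\Theta_s=\{\theta:(\theta-s)^2<24\eta\}$ satisfy (P3).

If $\theta\notin\Theta_s$, then $|Y_1|\le1-2\eta$ by Lemma 7(a). This bound persists because $(1-2\eta)^2+\eta\le1-2\eta$, which proves (P1).

If $\theta=s$, then $Y_1\ge1+2\eta$. As long as $1+2\eta\le Y_p\le4$,
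$$Y_{p+1}-1\ge2(Y_p-1)-\eta\ge\tfrac32(Y_p-1).$$
Since $3/2>\sqrt2$, we reach $Y_p\ge4$ at some $p\le b$. Lemma 7(b) yields (P2), because $(b+\lceil3\log b\rceil)b\le K$.

*3) Indistinguishability.* In both instances, $b$ is at least a fixed multiple of $H(K)$. Fix an algorithm, and let $E_s$ be the event that some $\theta_t$ lies in $\Theta_s$. Let $\mathbb P_s$ be the law of the experiment on $f^0+g_s$. Let $\mathbb P^0$ be its law on $f^0$, for which $h\equiv0$.

Define a third law $\tilde{\mathbb P}_s$ by using $f^0+g_s$ in episodes with $\theta_t\notin\Theta_s$ and $f^0$ in all others. This experiment agrees with $\mathbb P_s$ until a parameter in $\Theta_s$ has been selected, so $\tilde{\mathbb P}_s(E_s)=\mathbb P_s(E_s)$. By (P1),
$$\mathrm{KL}(\mathbb P^0\,\|\,\tilde{\mathbb P}_s)\le TK(50\cdot2^{-b})^2/(2\sigma^2).$$
The law $\mathbb P^0$ does not depend on $s$. By (P3) and Pinsker's inequality, the average of $\mathbb P_s(E_s)$ over $s$ is at most
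$$2TKe^{-b/115200}+25\cdot2^{-b}\sqrt{TK}/\sigma.$$
For small $c$ and large $K$, this is at most $1/2$. Fix $s$ with $\mathbb P_s(E_s)\le1/2$. Outside $E_s$, properties (P1) and (P2) show that each episode has regret at least $\lambda^K/132-50K2^{-b}\ge\lambda^K/200$. Since regret is nonnegative, the claim follows. ∎

### C. Learning from Costs

We call an algorithm *black-box* if it observes only costs. We allow it to know the model class and to see all $K$ stage costs of each episode without noise.

**Theorem 3 (Black-Box Lower Bound).** For every $\lambda\in(0,1]$ and $1\le T\le2^K/36$, there is an instance with $n=3$, $n_f=1$, and $\|g_s\|_{\mathcal H}\le1$ on which every black-box algorithm has, for some plant,
$$\mathbb ER_T\ge\tfrac13\,T\,(36T)^{-\log_2(1/\lambda)}.$$

*Proof.* Let $M=\lceil\log_2(36T)\rceil\le K$ and $\varphi(h)=2h/(1+h^2)$. The map $\varphi$ is odd and increasing on $[-1,1]$, maps this interval to itself, and satisfies $\varphi(\tanh a)=\tanh2a$. Use the flag $q$ and two further states:
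$$\bar h_{k+1}=\varphi(\bar h_k),\quad\bar h_0=\tanh2^{-M},\qquad h_{k+1}=\varphi(h_k)+g_s(x_k,u_k),\quad h_0=0.$$
Here $g_s(z)=\frac12q(u-s)e^{-\|z\|_2^2/2}$ with $s$ uniform on $[-1,1]$. By (2), $\|g_s\|_{\mathcal H}\le1$. The stage cost is $1-\max\{0,\bar h-|h|\}$.

We have $|\theta-s|/9\le|h_1|\le1$ and $\bar h_1\le2^{1-M}$. If $|\theta-s|\ge18\cdot2^{-M}$, then $|h_k|\ge\bar h_k$ for all $k\ge1$, and every stage cost equals one.

Consider the $T$ parameters that the algorithm selects when all reported costs equal one. They are independent of $s$. With probability at least $1-18T2^{-M}\ge1/2$, none lies within $18\cdot2^{-M}$ of $s$. In that case, they are also the parameters of the actual run.

The parameter $\theta=s$ gives $h\equiv0$ and saves $\tanh1$ at stage $M$. The expected regret, averaged over $s$, is therefore at least $\frac12T\lambda^{M-1}\tanh1$. The claim follows from $M-1\le\log_2(36T)$ and $\tanh1>2/3$. ∎

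Combining the three theorems gives Table I.

**Corollary 2 (Minimax Characterization).** Fix $n\ge7$, $n_u\ge1$, $0<\rho\le1/2$, $B\ge B_0$, $L_\ell\ge2$, $\sigma>0$, and $0<\varepsilon<1/400$. For $\lambda=1$, let $T_\varepsilon(K)$ be the least $T$ such that every instance with these constants admits an algorithm with $\mathbb ER_T\le\varepsilon T$ on all its plants. Then
$$T_\varepsilon(K)=\exp\big(\Theta(K/\log K)\big).$$
For classes of fixed dimension $n_f\ge2$, the corresponding quantity is $\exp(\Theta(\sqrt K))$. For black-box algorithms, it exceeds $2^K/36$.

For fixed $\lambda\in(2^{-1/2},1)$, the worst-case regret over all $K$ is $\tilde{\mathcal O}(\sqrt T)$ with noisy trajectories. For black-box algorithms, it is $\Omega(T^{1-\log_2(1/\lambda)})$. This exponent exceeds $1/2$ and tends to one as $\lambda\to1$.

*Proof.* The upper bounds follow from (8), taking $T=\lceil e^{C'H(K)}\rceil$ with large $C'$ when $\lambda=1$. The lower bounds follow from Theorems 2 and 3 after adding states and inputs that are identically zero. ∎

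## V. Conclusions

We determined how the number of closed-loop experiments grows with the episode length when an analytic plant is observed through a noisy sensor. The exponential factor from Lipschitz error propagation can be replaced by $\exp(\mathcal O(K/\log K))$. This is optimal even when the unknown part of the plant lies in an arbitrarily small squared exponential RKHS ball around a known prior mean. For discounted tasks, hierarchical surrogates attain square-root regret for every discount factor, which black-box methods cannot do.

These are worst-case statistical results in fixed dimension. The constant in the discounted bound grows quickly as $\lambda\to1$, and the selection rule is a nonconvex problem. Efficient implementations, and plants with both process and measurement noise, are not covered here.

## References

[1] S. Hirt, L. Theiner, M. Pfefferkorn, and R. Findeisen, "A hierarchical surrogate model for efficient multi-task parameter learning in closed-loop control," arXiv:2508.12738, 2025.

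[2] S. Curi, F. Berkenkamp, and A. Krause, "Efficient model-based reinforcement learning through optimistic policy search and planning," in *NeurIPS*, 2020.

[3] W. Xu, Y. Jiang, B. Svetozarevic, and C. N. Jones, "Bayesian optimization of expensive nested grey-box functions," arXiv:2306.05150, 2023.

[4] K. Asadi, D. Misra, and M. L. Littman, "Lipschitz continuity in model-based reinforcement learning," in *ICML*, 2018.

[5] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," in *NeurIPS*, 2020.

[6] H. Flynn, J. Watson, I. Posner, and J. Peters, "Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces," arXiv:2603.08287, 2026.

[7] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön, and L. A. Aguirre, "On the smoothness of nonlinear system identification," *Automatica*, vol. 121, 2020.

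[8] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *NeurIPS*, 2013.

[9] Q. Liu, P. Netrapalli, C. Szepesvári, and C. Jin, "Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making," in *STOC*, 2023.

[10] K. Dong, J. Yang, and T. Ma, "Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature," in *NeurIPS*, 2021.

[11] J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge University Press, 1993.

[12] T. Wang, S. Herbert, and S. Gao, "Fractal landscapes in policy optimization," in *NeurIPS*, 2023.

[13] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

[14] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.
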